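# Trajectory-Optimal Multi-Iteration Gradient Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how many stochastic gradient evaluations are needed to supply an arbitrary optimizer with accurate mean gradients along its own trajectory. The answer is a capacity $\mathcal A$ of the iterates and their tolerances. We construct a non-intrusive estimator, `CHAIN`, that meets $T$ adaptively chosen accuracy requests with probability $1-\delta$ using $O((\mathcal A+T)\log T\log(T/\delta))$ evaluations. It needs only second-moment bounds, and its cost bound is independent of the dimension. Conversely, on every trajectory, every valid estimator needs $\Omega(\mathcal A\log(1/\delta))-O(T\log(1/\delta))$ evaluations, even if it knows the trajectory in advance. Hence, for $\delta\le1/T$, `CHAIN` is $O(\log T)$-competitive on every run, up to an additive term. This ratio is optimal for general noise metrics, and optimal up to a factor $\log\log T$ for the Euclidean metric.

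**AMS subject classifications:** 62L20 · 65C05 · 68W27 · 90C15

## 1 Introduction

We consider the minimization of $F(\xi)=\mathbb E[f(\xi,\theta)]$ by a first-order method that asks, at each iterate, for the mean gradient to a prescribed accuracy. Carlon et al. [1] proposed to separate this estimation task from the optimizer. Their estimator, `MICE`, carries the multilevel Monte Carlo method of Heinrich [2] and Giles [3] over to the optimization path. It keeps an ordered set of past iterates, estimates the gradient at the first one, and adds estimated differences between consecutive ones. Four operators, `Add`, `Drop`, `Restart` and `Clip`, update this set greedily to reduce the cost.

The cost analysis in [1] covers `Add` alone, and a global guarantee for the greedy selection is left open. The high-probability analysis is also restricted to `Add` and assumes sub-Gaussian noise. Behind these gaps lies a more basic question. *What is the least possible cost of estimating gradients along a given trajectory, and can one estimator approach it for every optimizer?*

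We answer this question with a functional $\mathcal A$ of the iterates and tolerances, which we call their capacity.

- One online estimator attains the capacity up to logarithmic factors, however the optimizer reacts to earlier errors (Theorem 1).
- The capacity is a lower bound for each individual trajectory (Theorem 2). The competitor may know the future, query any points, and reuse samples without limit.
- At confidence $1-1/T$ or higher, the two bounds differ by one factor $\log T$. Not knowing the future forces this factor for general noise metrics, and forces $\log T/\log\log T$ in Euclidean space (Theorem 3).

Control variates between iterates underlie `SVRG` [4], `SARAH` [5], `SPIDER` [6] and `PAGE` [7], and Zhou et al. [8] use several nested reference points. In these works the estimator and the optimizer are designed together. Arjevani et al. [9] prove worst-case lower bounds for the resulting optimization problem. Luo et al. [10] give high-probability bounds for recursive estimators under sub-Gaussian noise.

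The closest work on estimation alone concerns slowly varying sequences. Dharangutte & Musco [11] introduced dynamic trace estimation. Woodruff et al. [12] treat it with a binary tree over time and prove lower bounds for the worst sequence with bounded increments. Gokhale et al. [13] obtain costs that adapt to the path length, and Chen et al. [14] use a tree of cached estimates inside a nonconvex optimizer. To our knowledge, no earlier result identifies the cost of each trajectory or competes with it. The capacity is never larger, up to a constant, than the path-length bound, and it can be polynomially smaller (§4).

Several ideas are borrowed. The capacity is a variant of the majorizing measures of Fernique and Talagrand [15]. The sample allocation follows the pay-then-build principle of online network design; see Umboh [16]. Controlling adaptivity by description length follows Dwork et al. [17]. Rarely informative oracles appear in [9], and one of our hard instances uses the diamond graphs of Imase & Waxman [18].

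### 1.1 Gradient requests and their capacity

Write $g(\xi,\theta)=\nabla_\xi f(\xi,\theta)$ for $\xi\in\mathbb R^n$, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Noise bounds).** We are given $\sigma>0$ and a continuous pseudometric $d$ on $\mathbb R^n$ such that, for all $\xi,\xi'$,
$$
\mathbb E\,g(\xi,\theta)=\nabla F(\xi),\qquad \mathbb V[g(\xi,\theta)]\le\sigma^2,\qquad \mathbb V[g(\xi,\theta)-g(\xi',\theta)]\le d(\xi,\xi')^2 .
$$
We denote the class of such problems by $\mathcal P(d,\sigma)$.

Mean-square smoothness gives $d(\xi,\xi')=L\|\xi-\xi'\|$. If the variances are known exactly, as in the analysis of [1], $d$ may be the standard deviation of the gradient difference.

An *evaluation* specifies a point $\xi$ and an index $s$ and returns $g(\xi,\theta_s)$, where the $\theta_s$ are iid and otherwise unobserved. The optimizer issues *requests* $(\xi_k,\tau_k)$ with $\tau_k>0$, for $k\le T$. The estimator answers with vectors $\upsilon_k$. It is *$\delta$-valid* if, for every problem in $\mathcal P(d,\sigma)$,
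$$
\mathbb P\big[\|\upsilon_k-\nabla F(\xi_k)\|\le\tau_k\text{ for all }k\big]\ge1-\delta .
$$
It is *online* if it answers each request before seeing the next. Relative tolerances are treated in §4.2.

Let $B(\xi,r)$ be the closed $d$-ball, let $r_j=4^{-j}\sigma$, and let $|m|$ be the total mass of a measure $m$.

**Definition 1 (Capacity).** A finite Borel measure $m$ is *admissible* for a list of requests if
$$
\sum_{j\ge0}\frac{r_j^2}{m(B(\xi_k,r_j))}\le\tau_k^2\qquad\text{for every }k. \tag{1}
$$
The *capacity* $\mathcal A$ is the infimum of $|m|$ over admissible $m$. We write $\mathcal A_k$ for the capacity of the first $k$ requests.

One may read $m(B)$ as the number of evaluations spent in $B$, and the $j$-th term of (1) as the variance left at scale $r_j$. The capacity is subadditive over lists, and $\mathcal A\ge\sigma^2/\tau_k^2$ for every $k$.

### 1.2 Paper outline

In §2 we construct the estimator and bound its cost and error. In §3 we prove the lower bounds. In §4 we evaluate the capacity in examples, compare with `MICE`, and treat relative errors. Appendix A contains a robust mean estimator.

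## 2 Multi-scale multi-iteration estimator

### 2.1 Construction of the estimator

Fix $T\ge2$ and $\delta\in(0,1)$. Let $K_0$ be a sufficiently large universal integer, and put
$$
J=\lceil\log_4T\rceil,\qquad R=\lceil K_0\log(T/\delta)\rceil .
$$
All means are estimated by the following standard device, proved in Appendix A.

**Lemma 1 (Robust mean).** Given $N\ge8R$ iid vectors with mean $\mu$ and variance at most a known $s^2$, one can compute an estimate $\hat\mu$ with the following property. There is a random variable $Z\in\{0,\dots,R\}$, determined by the samples and $\mu$, such that $\mathbb Ee^{Z/2}\le3$ and
$$
\|\hat\mu-\mu\|\le72\,s\sqrt{(Z+1)/N}\qquad\text{whenever }Z<R .
$$

The estimator keeps measures $\nu_0,\dots,\nu_J$, initially zero, which record where accuracy has been demanded. During request $k$, to *pay $a$ at level $j$* means to add mass $2^{j'-j}a$ at $\xi_k$ to $\nu_{j'}$, for every $j'\le j$. Payments involve no sampling. At all times,
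$$
\nu_{j'}\ge2^{j'-j}\nu_j\qquad(j'\le j). \tag{2}
$$

The estimator also keeps *anchors* and *links*. An anchor is an iterate labeled with a *type* $(j,i)$. A link from an anchor $y$, called its *tail*, to an anchor $y'$ stores an estimate of $\nabla F(y)-\nabla F(y')$. A link from $y$ to a formal ground vertex $o$ stores an estimate of $\nabla F(y)$.

**Definition 2 (`CHAIN` estimator).** Request $(\xi_k,\tau_k)$ is served as follows.

1. *Pay.* Pay $1$ at each level. Write $v_j=r_j^2/\nu_j(B(\xi_k,r_j))$ and $V=\sum_{j=0}^Jv_j$. While $V>\tau_k^2$, perform a *round*: pay $v_j/V$ at every level $j$ simultaneously, then recompute the $v_j$ and $V$.
2. *Choose sizes.* Put $c_j=\lfloor\log_2\nu_j(B(\xi_k,r_j))\rfloor$. Set $i_J=c_J$, and $i_j=\min\{c_j,\,i_{j+1}+5\}$ for $j<J$.
3. *Choose anchors.* Put $y_{J+1}=\xi_k$ and $y_{-1}=o$. For $j=J,\dots,0$, let $y_j$ be the oldest anchor of type $(j,i_j)$ within distance $12r_j$ of $y_{j+1}$. If there is none, create one at the location of $y_{j+1}$, and call $\xi_k$ its *creator*.
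4. *Sample.* For $j=0,\dots,J$, if the link from $y_j$ to $y_{j-1}$ is not yet stored, compute it from $K_0R2^{i_j}$ fresh samples and store it. Compute also a *temporary* link from $\xi_k$ to $y_J$, from $K_0R\lceil r_J^2/\tau_k^2\rceil$ fresh samples.
5. *Answer.* Return the sum of these $J+2$ links.

A sample for a link is $g(y,\theta)-g(y',\theta)$, with $g(o,\theta)=0$. We apply Lemma 1 with $s=48r_j$ to the stored link at level $j$, and with $s=12r_J$ to the temporary link. The exact values of the links sum to $\nabla F(\xi_k)$.

**Lemma 2 (Geometry of the anchors).**

1. For every $j\ge0$, $d(y_j,\xi_k)\le16r_j$.
2. The creators of distinct anchors of type $(j,i)$ are more than $4r_j$ apart. Each such creator $z$ satisfies $\nu_j(B(z,r_j))\ge2^i$.
3. We have $i_j\ge0$ and $-1\le i_{j-1}-i_j\le5$. Each anchor is the tail of at most seven stored links.

*Proof.* The first claim follows from $12\sum_{l\ge j}r_l=16r_j$.

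It shows that a level-$j$ anchor lies within $16r_{j+1}=4r_j$ of its creator. Anchors of the same type are more than $12r_j$ apart, which gives the separation of the creators. The mass bound holds at creation because $i_j\le c_j$, and masses never decrease.

The initial payments give $c_j\ge0$, hence $i_j\ge0$. By (2), $c_{j-1}\ge c_j-1\ge i_j-1$, which gives the range of the increments. For a given tail and increment, step 3 always selects the same next anchor. ∎

### 2.2 Gradient sampling cost

We use the following Vitali-type estimate twice.

**Lemma 3 (Packing).** Let $\mu$ be a finite measure and $s>0$. Let $Y_0,Y_1,\dots$ be finitely many finite sets. Suppose that the points of each $Y_i$ are more than $4s$ apart, and that $\mu(B(z,s))\ge2^i$ for $z\in Y_i$. Then $\sum_i2^i|Y_i|\le2|\mu|$.

*Proof.* Scan the pairs $(z,i)$ with $z\in Y_i$ in order of decreasing $i$. Select a pair if $z$ is more than $2s$ from every point already selected. The selected balls of radius $s$ are disjoint.

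Every pair $(z,i)$ is within $2s$ of a selected pair $(z',i')$ with $i'\ge i$, and each $z'$ is within $2s$ of at most one point of each $Y_i$. The sum is therefore at most $\sum_{\text{selected}}2^{i'+1}\le2|\mu|$. ∎

**Proposition 1 (Cost of `CHAIN`).** On every run, the number $\mathcal C_k$ of evaluations used for the first $k\le T$ requests satisfies $\mathcal C_k\le CRJ(\mathcal A_k+k)$.

*Proof.* Let $m$ be admissible for the first $k$ requests. Consider a round for a request $(\xi,\tau)$. Call its level-$j$ payment *good* if, just before the round,
$$
512\,m(B(\xi,r_{j+2}))\ge\nu_j(B(\xi,r_j)).
$$
For a payment that is not good, $v_j\le\frac12r_{j+2}^2/m(B(\xi,r_{j+2}))$. By (1), these $v_j$ sum to at most $\tau^2/2<V/2$. So the good payments in each round total at least $1/2$.

Fix $j$. Give a good level-$j$ payment at $\xi$ the class $i$ if $\nu_j(B(\xi,r_j))\in[2^i,2^{i+1})$ just before its round. Here $i\ge0$. Let $Y_i$ be a maximal set of locations of class-$i$ payments that are more than $r_j/4=4r_{j+2}$ apart.

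For $z\in Y_i$, consider the class-$i$ payments in $B(z,r_j/4)$. When the last of them is made, all the earlier ones lie within $r_j$ of it and are counted in $\nu_j$. These payments therefore total at most $2^{i+1}+1\le3\cdot2^i$. By Lemma 3 with $\mu=512m$ and $s=r_{j+2}$, the good payments at level $j$ total at most $3072|m|$.

It follows that there are at most $6144(J+1)\mathcal A_k$ rounds. In particular, step 1 terminates. Including the initial payments,
$$
\sum_j|\nu_j|\le CJ(\mathcal A_k+k).
$$

Now apply Lemma 3 to the creators of the level-$j$ anchors, with $\mu=\nu_j$ and $s=r_j$. The sum of $2^i$ over these anchors is at most $2|\nu_j|$. The stored links thus use at most $14K_0R\sum_j|\nu_j|$ samples. Since $r_J\le\sigma/T$, the temporary links use at most $K_0R(k+\mathcal A_k)$ samples. Each sample costs at most two evaluations. ∎

### 2.3 Estimation error under adaptive requests

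The links used for a request depend on earlier answers. An optimizer may steer toward links with large errors, so we cannot simply add their variances. A union bound over all sequences of $J+1$ links would cost another factor $\log T$. We show instead that the relevant selections have descriptions of length $O(\log T)$ that can be decoded before the selected links are sampled.

For a given request, call level $j$ *tight* if $i_j=c_j$. Let $t_1<\dots<t_b=J$ be the tight levels, and put $t_a=-J$ for $a\le0$. The $a$-th *block* consists of the levels $j\ge0$ with $t_{a-1}<j\le t_a$. A *transversal* consists of one of the request's stored links from each block. Let $Z_e$ be the variable of Lemma 1 for the link $e$.

**Lemma 4 (Adaptively selected links).** With probability at least $1-\delta/2$, every transversal of every request satisfies $\sum_eZ_e<R$.

*Proof.* Let $e_1,\dots,e_b$ be a transversal of request $k$, at levels $j_1<\dots<j_b$.

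*Step 1: counting nearby links.* We claim that, for $a'\le a$, at the end of request $k$ there are at most
$$
14\cdot64^{\,t_a-t_{a'-3}} \tag{3}
$$
stored links whose tail has type $(j_a,i_{j_a})$ and lies within $48r_{j_{a'}}$ of $\xi_k$.

If $a'\le3$, this holds because each level has at most $T\le4^J$ links. Otherwise, put $t=t_{a'-3}$ and $j=j_a$, and note that $t\le j_{a'}-3$. By Lemma 2, the balls of radius $r_j$ around the creators of these tails are disjoint. They lie in $B(\xi_k,53r_{j_{a'}})\subset B(\xi_k,r_t)$. By (2), each has $\nu_t$-mass at least $2^{i_j-(j-t)}$. Since $t$ is tight,
$$
\nu_t(B(\xi_k,r_t))<2^{i_t+1}\le2^{i_j+5(j-t)+1}.
$$
There are thus at most $2\cdot64^{j-t}$ such tails, each with at most seven links. This proves (3).

*Step 2: encoding the transversal.* Order the stored links by sampling time. Call $a$ a *record* if $e_a$ is older than every $e_{a'}$ with $a'>a$. The smallest record $a_*$ indexes the oldest link of the transversal.

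For $a\ne a_*$, let $p(a)$ be the preceding record if $a$ is a record, and the next record otherwise. In both cases $e_{p(a)}$ is older than $e_a$. In the second case this is because the next record indexes the oldest of $e_{a+1},\dots,e_b$.

Put $a^-=\min\{a,p(a)\}$. A *candidate* for $a$ is a stored link sampled after $e_{p(a)}$ whose tail has type $(j_a,i_{j_a})$ and lies within $32r_{j_{a^-}}$ of the tail of $e_{p(a)}$. By Lemma 2(1), $e_a$ is a candidate, and all candidates have tails within $48r_{j_{a^-}}$ of $\xi_k$. The rank of $e_a$ among the candidates, in sampling order, is therefore bounded by (3) with $a'=a^-$.

The *code* of the transversal consists of:

- the tight levels, the levels $j_a$, and the records, with at most $8^{J+1}$ possibilities;
- the increments $i_{j-1}-i_j$, with at most $7^J$ possibilities;
- the serial number of $e_{a_*}$, with at most $(J+1)T$ possibilities;
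- the ranks of the other $e_a$.

For the ranks, telescoping over the records gives
$$
\sum_{a\ne a_*}(t_a-t_{a^--3})\le J+\sum_{a=1}^b(t_a-t_{a-3})\le7J .
$$
Given the first item, the ranks thus have at most $14^{J+1}64^{7J}$ possibilities. All codes belong to a deterministic set of size at most $e^{CJ}$.

*Step 3: a fixed code.* Each code defines a selection rule. The rule selects the link with the given serial number. From the type of its tail and the increments, it recovers all the $i_j$. Once the link for $p(a)$ has been selected, it counts the candidates for $a$ and selects the one with the given rank.

This rule selects at most $J+1$ links, and decides on each link before that link's samples are drawn. The code of a transversal selects exactly that transversal.

By Lemma 1, applied conditionally on the past, the running product of $e^{Z_e/2}/3$ over the selected links is a nonnegative supermartingale. Hence
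$$
\mathbb P\Big[\sum_{\text{selected }e}Z_e\ge R\Big]\le3^{J+1}e^{-R/2}.
$$
A union bound over the codes concludes the proof when $K_0$ is large. ∎

**Theorem 1 (Accuracy and cost of `CHAIN`).** Let Assumption 1 hold. Let an optimizer issue at most $T$ requests, each of which may depend on the problem and on the entire past. Then `CHAIN` is $\delta$-valid. Moreover, on every run and for every $k\le T$,
$$
\mathcal C_k\le C\,(\mathcal A_k+k)\,\log T\,\log(T/\delta).
$$

*Proof.* The cost bound is Proposition 1. With probability at least $1-\delta/2-3Te^{-R/2}\ge1-\delta$, the event of Lemma 4 holds and every temporary link has $Z<R$. We work on this event.

Fix request $k$, and put $w_a=r_{t_a}^22^{-c_{t_a}}$. Step 1 of Definition 2 ensures $\sum_aw_a\le2\tau_k^2$. In block $a$ we have $i_j=c_{t_a}+5(t_a-j)$, so
$$
r_j^22^{-i_j}=2^{-(t_a-j)}w_a .
$$
Let $Z_a^*$ be the largest $Z_e$ in block $a$. The maximizers form a transversal, so $\sum_aZ_a^*<R$. By Lemma 1 and the Cauchy–Schwarz inequality, the errors of the stored links have total norm at most
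$$
\frac C{\sqrt{K_0R}}\sum_a\sqrt{w_a(Z_a^*+1)}
\le\frac{C\tau_k\sqrt{R+J+1}}{\sqrt{K_0R}}
\le\frac{C\tau_k}{\sqrt{K_0}} .
$$
The temporary link has error at most $864\tau_k/\sqrt{K_0}$. These constants do not depend on $K_0$, so the total is at most $\tau_k$ when $K_0$ is large. ∎

**Remark 1 (Unknown horizon).** Run fresh copies in succession, with horizons $2^{2^h}$ and failure probabilities $2^{-h-1}\delta$, for $h=0,1,\dots$. The cost bound then holds at every $k\ge2$ with $T$ replaced by $k$.

## 3 Optimality of the gradient sampling cost

**Assumption 2 (Noise geometry).** Either (a) $d(\xi,\xi')=L\|\xi-\xi'\|$, in any dimension, or (b) $n=1$ and $d$ is any continuous pseudometric.

Case (b) allows arbitrary noise geometries while keeping the samples true gradients, since every continuous function on the line is a derivative. Throughout this section, $\delta\le1/8$ and
$$
\ell=\log\frac1{4\delta}\ge\frac13\log\frac1\delta .
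$$

### 3.1 A lower bound for every trajectory

We first show that the evaluations of any valid estimator essentially form an admissible measure.

**Lemma 5 (Where evaluations must be spent).** Let Assumption 2 hold. Suppose a procedure approximates $\nabla F(\xi)$ within $\tau$, with probability at least $1-\delta$, for every problem in $\mathcal P(d,\sigma)$. Fix any problem in $\mathcal P(d/2,\sigma/2)$ on which its expected cost is finite. Let $N(U)$ be its expected number of evaluations in the set $U$ on that problem. Then
$$
\sum_{j\ge0}\frac{r_j^2}{N(B(\xi,r_j))+\ell}\le\frac{C\tau^2}{\ell}. \tag{4}
$$

*Proof.* There are a unit vector $u$, a universal constant $K_1$, and functions $h_j$ whose gradients vanish outside $B(\xi,r_j)$, such that
$$
\nabla h_j(\xi)=r_ju,\qquad\|\nabla h_j\|\le K_1r_j,\qquad\sum_j\|\nabla h_j(y)-\nabla h_j(y')\|\le K_1d(y,y'). \tag{5}
$$
In case (a), let $h(y)=\langle u,y\rangle\chi(\|y\|)$, where $\chi$ is smooth, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. Put $h_j(y)=L^{-1}r_j^2h(L(y-\xi)/r_j)$. The Hessians have operator norm $O(L)$ and are supported on disjoint annuli. Integrating along a segment gives the last inequality in (5).

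In case (b), let $h_j'(y)=\min\{r_j,\,2(r_j-d(\xi,y))_+\}$. These are $2$-Lipschitz functions of $d(\xi,y)$ that vary on disjoint intervals, so (5) holds again.

It suffices to prove (4) for an arbitrary finite range of $j$. On this range put
$$
N_j=N(B(\xi,r_j))+\ell,\qquad S=\sum_j\frac{r_j^2}{N_j},\qquad p_j=\frac{\ell r_j^2}{4SN_j^2}.
$$
Then $\sum_jp_jN_j=\ell/4$ and $\sum_jp_j\le1/4$.

Define a second problem as follows. Independently of $\theta$, a sample receives mark $j$ with probability $p_j$, and no mark with the remaining probability. A sample with mark $j$ has $h_j/(4K_1\sqrt{p_j})$ added to $f$. By (5), the added gradient has second moment at most $\sigma^2/4$, and its differences have second moment at most $d^2/4$. The second problem therefore belongs to $\mathcal P(d,\sigma)$. Its mean gradient at $\xi$ is shifted by a vector of norm
$$
\frac1{4K_1}\sum_j\sqrt{p_j}\,r_j=\frac{\sqrt{\ell S}}{8K_1}. \tag{6}
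$$

Run the procedure on both problems with the same $\theta_s$ and the same internal randomness. Let $n_j$ count the evaluations of the first run in $B(\xi,r_j)$, and put $X=\sum_jp_jn_j$. The runs coincide unless, for some $j$, the first run evaluates a sample with mark $j$ in that ball. The marks are independent of the first run, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Given the first run, the two therefore coincide with probability at least $e^{-2X}$.

Since $\mathbb EX\le\ell/4$, we have $X\le\ell/2$ with probability at least $1/2$. So the second run's answer is within $\tau$ of the *first* mean gradient with probability at least
$$
(1/2-\delta)e^{-\ell}=(1/2-\delta)\,4\delta>\delta .
$$
It is within $\tau$ of the second mean gradient with probability at least $1-\delta$. These events intersect, so (6) is at most $2\tau$. This is (4). ∎

**Theorem 2 (Cost of every valid estimator).** Let Assumption 2 hold, and fix any list of $T$ requests. Consider any estimator that is $\delta$-valid on this list, and which may know the list in advance. On every problem in $\mathcal P(d/2,\sigma/2)$, its expected number $\mathcal C^*$ of evaluations satisfies
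$$
\mathcal A\log(1/\delta)\le C\big(\mathcal C^*+T\log(1/\delta)\big).
$$

*Proof.* Assume $\mathcal C^*<\infty$, and let $N$ be the expected evaluation measure of the whole run. By Lemma 5, the measure $C\big(N/\ell+\sum_k\delta_{\xi_k}\big)$ is admissible, where $\delta_{\xi_k}$ is the unit mass at $\xi_k$. Its total mass is $C(\mathcal C^*/\ell+T)$. ∎

**Corollary 1 (Optimality on every run).** Let Assumptions 1 and 2 hold, with $\delta\le\min\{1/8,1/T\}$. Couple `CHAIN` with any optimizer, and take any list of requests that this produces. For every competitor and problem as in Theorem 2 for that list,
$$
\mathcal C_T\le C\log T\,\big(\mathcal C^*+T\log(1/\delta)\big).
$$

*Proof.* Combine Theorems 1 and 2 with $\log(T/\delta)\le2\log(1/\delta)$. ∎

### 3.2 The cost of not knowing the trajectory

An estimator that knows the future can arrange its control variates in a network. The correspondence between such networks and electrical circuits is classical; see Barooah & Hespanha [19], and Xu [20] for their design.

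Consider a finite graph whose vertices are labeled by points of $\mathbb R^n$, together with the ground $o$. Each edge has a conductance $\gamma_e>0$ and a length $d_e$, which is the $d$-distance between its endpoints, or $\sigma$ for an edge at $o$. The *energy* of a flow $\varphi$ is $\sum_e\varphi_e^2/\gamma_e$. The square root of the energy is a norm.

**Lemma 6 (Network estimator).** Fix a list of $T$ requests. Suppose that each $\xi_k$ has a unit flow to $o$ of energy $O(\tau_k^2)$. Then some $\delta$-valid estimator for this list uses $O\big(\log(T/\delta)\sum_e(1+\gamma_ed_e^2)\big)$ evaluations.

*Proof.* Estimate the gradient difference on each edge by the average of $1+\lfloor C'\gamma_ed_e^2\rfloor$ fresh samples. Weighting these averages by the flow gives an unbiased estimate of $\nabla F(\xi_k)$ with variance $O(\tau_k^2/C')$. Repeat independently $8R$ times and apply Lemma 1. For a large constant $C'$, each request fails with probability at most $3e^{-R/2}\le\delta/T$. ∎

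**Theorem 3 (The logarithmic factor is necessary).** In each case of Assumption 2, for infinitely many $T$, there are a space $(\mathbb R^n,d)$, a number $M\ge T$, and a random list of $T$ requests such that, for $\sigma=1$ and all $\delta\le1/T$:

1. Every realization of the list has a $\delta$-valid estimator that uses at most $CM\log(1/\delta)$ evaluations.
2. Every online $\delta$-valid estimator has expected cost at least $c\rho M\log(1/\delta)$ on every problem in $\mathcal P(d/2,\sigma/2)$.

Here $\rho=\log T/\log\log T$ in case (a), and $\rho=\log T$ in case (b).

*Proof.* Both lists have phases $h=1,\dots,H$ with $H\asymp\rho$. We take $M$ larger than the number of edges in the networks below and larger than a large constant times $T$. By Lemma 6, part 1 requires a network with $\sum_e\gamma_ed_e^2=O(M)$ and suitable flows.

For part 2, we exhibit random sets $U^h$ with two properties.

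- (i) Given the list, the expected number of evaluations in $U^h$ by the end of phase $h$ is at least $c\ell M$.
- (ii) Given the earlier phases, each fixed point lies in $U^h$ with probability at most $1/H$.

Let $W$ be the expected total cost, which we may assume finite. By (ii), evaluations made before phase $h$ contribute at most $W/H$ on average to (i). Summing over the phases gives $W\ge cH\ell M-W$, which proves part 2.

*Case (b).* Start with one edge of length $1$. In each of $H$ steps, replace every edge by $4H$ parallel paths, each made of two edges of half the length. Pull the metric of the final graph back to $\mathbb R$ through a continuous surjection, and identify each vertex with a fixed preimage.

Declare the initial edge *active*. At each step, every active edge chooses four of its paths uniformly at random, and their edges become active. Phase $h$ requests the $8^h/2$ midpoints of the paths chosen at step $h$, with squared tolerance $2^h/M$. Thus $\log T\asymp H$.

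The open balls of radius $2^{-h}$ around the midpoints of all step-$h$ paths are disjoint. Let $U^h$ be the union of those around the chosen midpoints. Then (ii) holds. The term of (4) with $2^{-h}/4\le r_j<2^{-h}$ shows that each chosen ball receives at least $c\ell M8^{-h}-\ell$ evaluations in expectation. Summing over the balls gives (i).

For part 1, give each of the $8^H$ final active edges conductance $M2^{-H}$. Join one endpoint of the initial edge to $o$ with conductance $M$. Then $\sum_e\gamma_ed_e^2=2M$. By the series and parallel laws, the network replacing an active step-$h$ edge has resistance $2^h/M$. A phase-$h$ midpoint reaches the grounded endpoint through at most one active edge from each step $0,\dots,h$. Concatenating the corresponding flows gives energy $O(2^h/M)$.

*Case (a): the list.* Let $L=1$. Let $K=H$ be a large power of $4$, and put $s_h=K^{-2h}$. Take a binary tree of depth $H$. For each non-root node $v$, reserve $H2^H$ coordinate directions, and choose a coordinate vector $e_v$ among them uniformly and independently. Put $z_{\rm root}=0$ and, for $v$ at depth $h$,
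$$
z_v=z_{\text{parent}(v)}+Ks_he_v .
$$
We use two further coordinates for a square. For $h=0,\dots,H$, phase $h$ requests all points
$$
(p,z_v),\qquad p\in s_h\mathbb Z^2\cap[0,1)^2,\quad v\text{ at depth }h,
$$
with squared tolerance $2^h\log K/M$. Then $\log T\asymp H\log H$, so $H\asymp\log T/\log\log T$.

*Case (a): online cost.* For $v$ at depth $h\ge1$, let $U_v=\mathbb R^2\times B(z_v,Ks_h/2)$. These sets are disjoint for different $v$ at depth $h$, and also for different choices of $e_v$. Their union $U^h$ therefore satisfies (ii).

Condition on the list, and let $N$ be the expected evaluation measure through phase $h$. There are $\log_4K$ radii $r_j$ in $[s_h,Ks_h/2]$. For each of them, the balls of radius $r_j$ around the $s_h^{-2}$ requests of $v$ lie in $U_v$, and cover no point more than $9r_j^2/s_h^2$ times. The average of $N(B(\xi,r_j))+\ell$ over these requests is thus at most $r_j^2(9N(U_v)+\ell s_h^{-2})$. Averaging (4) and applying Jensen's inequality,
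$$
\frac{\log_4K}{9N(U_v)+\ell s_h^{-2}}\le\frac{C2^h\log K}{\ell M}.
$$
Solving for $N(U_v)$ and summing over $v$ gives $9N(U^h)\ge\ell(cM-T)$, which is (i).

*Case (a): the network.* For each leaf $w$, place a square grid of mesh $s_H/K$ in $[0,1)^2\times\{z_w\}$, with conductance $M2^{-H}$ on every edge. The grids contribute at most $2M$ to $\sum_e\gamma_ed_e^2$.

Call $p+[0,s_h/K)^2$ the *patch* of the phase-$h$ request $(p,z_v)$. Join this request to all vertices in its patch, in all grids below $v$, by equal conductances with total $M2^{-h}$. These edges have length at most $3s_h/K$. Each phase thus contributes at most $9M/K^2$. Join the single phase-$0$ request to $o$ with conductance $M$. Altogether, $\sum_e\gamma_ed_e^2=O(M)$.

To construct the flows, first consider a grid with unit conductances. The uniform distribution on a dyadic square of $a\times a$ vertices can be moved to the uniform distribution on its dyadic parent, first along rows and then along columns. This uses flow at most $1/a$ on each edge.

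Concatenate $q$ such moves. An edge first reached by the move from side $a$ to side $2a$ carries total flow at most $2/a$, and there are at most $8a^2$ such edges. The energy is therefore $O(q)$.

Now take a phase-$h$ request $(p,z_v)$ with $h\ge1$. Its *predecessor* is the phase-$(h-1)$ request $(p',z_{\text{parent}(v)})$ whose cell $p'+[0,s_{h-1})^2$ contains $p$. Both patches are dyadic subsquares of this cell, $O(\log K)$ generations below it.

Send a unit flow from the request uniformly onto its patch in the $2^{H-h}$ grids below $v$. In each grid, spread it over the cell and then collect it on the predecessor's patch. Finally, send it to the predecessor. The joining edges have energy $2\cdot2^h/M$, and the grids have energy
$$
2^{H-h}\cdot\frac{(2^{h-H})^2\,O(\log K)}{M2^{-H}}=O\Big(\frac{2^h\log K}{M}\Big).
$$
Continue through successive predecessors to $o$. The bounds on the square roots of the energies decrease geometrically, so the total energy is $O(2^h\log K/M)$, as required. ∎

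## 4 Examples

### 4.1 Constant tolerance and comparison with `MICE`

**Proposition 2 (Capacity and packing numbers).** Suppose all tolerances equal $\tau$. Let $\mathcal N_j$ be the largest number of iterates that are pairwise more than $r_j$ apart. Then
$$
\frac1{16}\max_jr_j^2\mathcal N_j\le\tau^2\mathcal A\le16\sum_{j\ge0}r_j^2\mathcal N_j .
$$

*Proof.* The balls of radius $r_{j+1}$ around such iterates are disjoint, and each needs mass at least $r_{j+1}^2/\tau^2$. This proves the lower bound.

For the upper bound, identify iterates at distance zero. Take nested maximal sets $Y_0\subset Y_1\subset\cdots$ of iterates, with the points of $Y_j$ more than $r_j$ apart. Form a forest by attaching each node of $Y_{j+1}$ to a nearest node of $Y_j$. Give each level-$j$ node weight $r_j^2$, and let $a(v)$ be the total weight of the subtree rooted at $v$.

Give each root $v$ mass $a(v)/\tau^2$, and split the mass of each node among its children in proportion to $a$. The sets $Y_j$ eventually contain every iterate, so this defines a measure $m$ on the iterates with $|m|\le\tau^{-2}\sum_jr_j^2\mathcal N_j$. Along the branch $v_0,v_1,\dots$ of $\xi_k$,
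$$
\frac{a(v_j)}{m(v_j)}=\frac{r_j^2}{m(v_j)}+\frac{a(v_{j+1})}{m(v_{j+1})}.
$$
Hence $\sum_jr_j^2/m(v_j)\le\tau^2$. All iterates below $v_{j+1}$ lie within $\frac83r_{j+1}\le r_j$ of $\xi_k$. Therefore $16m$ is admissible. ∎

If the iterates lie on a path of $d$-length $\Lambda$, then $\mathcal N_j\le1+\Lambda/r_j$. We recover the path-length bound
$$
\mathcal A\le C\tau^{-2}(\sigma^2+\sigma\Lambda). \tag{7}
$$
This bound can be far from the truth. So can `MICE`, even with the best choice of operators.

**Proposition 3 (Orthogonal steps).** Let $d(\xi_k,\xi_l)^2=|k-l|$ for $0\le k,l\le T$, let $\sigma^2=T$, and let all tolerances equal $\tau$. Then $\mathcal A=O(\tau^{-2}T\log T)$, whereas (7) has order $\tau^{-2}T^{3/2}$. With variances equal to these bounds, `MICE` costs at least $\tau^{-2}T^{4/3}/3$ under every sequence of operators.

*Proof.* The capacity bound follows from $\mathcal N_j\le1+\min\{T,T/r_j^2\}$.

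In `MICE`, the index set $\mathcal L_k$ is obtained from $\mathcal L_{k-1}\cup\{k\}$ by possibly deleting $k-1$ and possibly deleting an initial segment. Call $\min\mathcal L_k$ a *base*. The sample sizes satisfy $\sum_{l\in\mathcal L_k}V_{l,k}/M_{l,k}\le\tau^2$. Here $V_{l,k}=T$ for the base, and otherwise $V_{l,k}$ is the gap between $l$ and the preceding index. Let $S$ be $\tau^2$ times the total cost. If there are $b$ distinct bases, then $T\le bT\le S$.

Call $k$ *retained* if $k=T$, if $k$ is ever a base, or if $k\in\mathcal L_{k+1}$. Let $q_1,q_2,\dots$ be the gaps between consecutive retained indices. Every other index needs its own difference to an earlier retained index. Hence $\sum_aq_a(q_a-1)/2\le S$, and so $\sum_aq_a^2\le3S$.

Cut the retained indices into $b$ segments, each starting at a base. All gaps inside a segment occur in the index set of its last element. By Cauchy–Schwarz, $(\sum\sqrt{q_a})^2$ over these gaps is at most $\tau^2$ times their total sample size. The gaps inside segments therefore have $\sum\sqrt{q_a}\le\sqrt{bS}$. The gaps between segments have $\sum\sqrt{q_a}\le\sqrt{bT}$. Both bounds are at most $S/\sqrt T$. By Hölder's inequality,
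$$
T=\sum_aq_a\le\Big(\sum_a\sqrt{q_a}\Big)^{2/3}\Big(\sum_aq_a^2\Big)^{1/3}\le12^{1/3}\,S\,T^{-1/3}.\qquad∎
$$

### 4.2 Relative error control

The requirement in [1] is relative to the gradient norm. Fix $0<\epsilon\le1/2$, and put $G_k=\max\{\|\nabla F(\xi_k)\|,\sqrt{tol}\}$. Let $\mathcal A^{\rm rel}$ be the capacity of the list $(\xi_k,\epsilon G_k)$.

At each iterate, request the tolerances $\tau=\sigma,\sigma/2,\dots$, and stop as soon as the answer $\upsilon$ satisfies
$$
\tau\le\tfrac\epsilon2\max\{\|\upsilon\|,\sqrt{tol}\}.
$$
This takes $O(\log(2+\sigma/(\epsilon\sqrt{tol})))$ requests per iterate. Let $T$ bound the total number of requests.

**Corollary 2 (Optimal relative error control).** With probability at least $1-\delta$, every final answer has error at most $\epsilon G_k$, and the cost is
$$
O\big((\mathcal A^{\rm rel}+T)\log T\log(T/\delta)\big).
$$
Conversely, Theorem 2 holds with $\mathcal A^{\rm rel}$ for estimators that guarantee this relative accuracy throughout $\mathcal P(d,\sigma)$.

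*Proof.* When all requests are met, stopping implies $\tau\le\epsilon(G_k+\tau)/2$, hence $\tau\le\epsilon G_k$. Stopping occurs once $\tau\le\epsilon G_k/4$. Every requested tolerance is thus at least $\min\{\sigma,\epsilon G_k/8\}$. The requests have capacity at most $64\mathcal A^{\rm rel}+2T$, and Theorem 1 applies.

For the converse, repeat the proof of Lemma 5 with $\tau=\epsilon G_k$, computed for the first problem. If $s$ is the shift (6), the second problem's tolerance is at most $\tau+s/2$. The last step now gives $s\le4\tau$, so (4) still holds. ∎

**Corollary 3 (Gradient-dominated problems).** Let Assumption 1 hold with $d(\xi,\xi')=L\|\xi-\xi'\|$. Let $F$ be $L$-smooth with $\|\nabla F\|^2\ge2\mu(F-F^*)$, and put $\kappa=L/\mu$. Run gradient descent with step $1/L$ and the estimates of Corollary 2 with $\epsilon=1/2$. On the success event, it reaches $\|\nabla F\|^2\le tol$ within $O(\kappa\log(2+L(F(\xi_1)-F^*)/tol))$ iterations, and the preceding iterates satisfy
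$$
\mathcal A^{\rm rel}\le C\Big(\frac{\sigma^2}{tol}+\frac{\kappa\sigma}{\sqrt{tol}}\Big).
$$

*Proof.* Put $D_k=F(\xi_k)-F^*$. Before the tolerance is reached, smoothness gives
$$
D_k-D_{k+1}\ge\frac{G_k^2-\|\upsilon_k-\nabla F(\xi_k)\|^2}{2L}\ge\frac{3G_k^2}{8L}.
$$
Together with $2\mu D_k\le G_k^2\le2LD_k$, this gives the iteration bound. It also gives
$$
\sqrt{D_k}-\sqrt{D_{k+1}}\ge\frac{3\sqrt{2\mu}}{16L}\,G_k .
$$
Since $d(\xi_k,\xi_{k+1})\le3G_k/2$, the remaining path from $\xi_k$ has $d$-length at most $4\kappa G_k$. By (7), the iterates with $G_k\in[G,2G)$ have capacity $O(\sigma^2/G^2+\kappa\sigma/G)$. Sum over $G=2^i\sqrt{tol}$ with $i\ge0$. ∎

Up to logarithms, this rate is known for `PAGE` [7]. Here it follows from the general theorem, with plain gradient descent and an estimator that uses $\mu$ only through the horizon $T$.

## 5 Conclusion

The capacity of a trajectory determines the cost of estimating gradients along it, up to one logarithmic factor and an additive term at high confidence. `CHAIN` achieves this cost for every optimizer, using only two-point differences at past iterates. For general noise metrics, the best online competitive ratio is $\Theta(\log T)$. For the Euclidean metric in unrestricted dimension, it lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$.

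The results have limits. The estimator needs the bounds $d$ and $\sigma$, and its constants are large and unoptimized. For constant $\delta$, our bounds give the ratio $O(\log^2T)$. The lower bounds concern estimators valid on all of $\mathcal P(d,\sigma)$, so they do not exclude savings from further known structure, such as a finite population.

## Appendix A: A robust mean estimator

We combine the vector median of means [21] with Lepski's method for selecting a confidence level, as in [22].

*Proof of Lemma 1.* For each $q=1,\dots,R$, form $8q$ disjoint groups of $\lfloor N/(8q)\rfloor\ge N/(16q)$ samples, and put $\varrho_q=8s\sqrt{q/N}$. By Chebyshev's inequality, each group mean is within $\varrho_q$ of $\mu$ with probability at least $3/4$. Say that $q$ *fails* if at most half of the group means are this close. By Hoeffding's inequality, this has probability at most $e^{-q}$.

Let $u_q$ be the first group mean that has more than half of the group means within distance $2\varrho_q$, or zero if there is none. If $q$ does not fail, such a mean exists. The two majorities intersect, so $\|u_q-\mu\|\le3\varrho_q$.

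Return $\hat\mu=u_p$, where $p$ is the least index such that $\|u_p-u_q\|\le6\varrho_q$ for all $q\ge p$. The index $R$ always qualifies.

Let $Z$ be the largest failing index, or zero if none fails. Then
$$
\mathbb Ee^{Z/2}\le1+\sum_{q\ge1}e^{-q/2}<3 .
$$
If $Z<R$, the index $Z+1$ qualifies. Hence $p\le Z+1$, and
$$
\|\hat\mu-\mu\|\le6\varrho_{Z+1}+3\varrho_{Z+1}=72\,s\sqrt{(Z+1)/N}.\qquad∎
$$
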